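\documentclass[twoside,11pt]{article}
\usepackage{jmlr2e}
\usepackage{amsmath,amsfonts,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\relu}{\operatorname{relu}}
\newcommand{\diag}{\operatorname{diag}}

\ShortHeadings{The Depth of Graph Filter Surrogates}{}
\firstpageno{1}

\begin{document}

\title{A Log-Determinant Law for the Depth of\\ Graph Neural Network Surrogates of Graph Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{Preprint, January 2027}
\maketitle

\begin{abstract}%
The posterior scores of a graph filter can be steered towards an objective, such as fairness, by letting a neural network edit the filter's priors. The existing approximation theorem for this scheme is local, needs a positive definite filter and a smooth loss, and gives no bound on depth. We show that the depth is governed by the filter's spectrum. For any filter $P$ on $n$ nodes, one random feature column lets a relu network of width two and depth $O\big(\sqrt{\log\det(\I+\delta^{-2}P^TP)}+\log n\big)$ reproduce, with high probability, the posteriors of any given priors $q$ with error $\delta\|q\|$, while preserving statistical parity exactly. A truncated form of this bound is optimal among operators with the same singular values, up to a constant factor and the additive logarithm. For polynomial accuracy and feature separation, the random column can be dropped at the cost of a factor $\sqrt{\log n}$, for every target that any network can reach. We obtain matching bounds for heat kernels on tori and for personalized pagerank on graphs with two communities.
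\end{abstract}

\section{Introduction}
Graph filters spread prior node values along edges and return posterior scores, which are then used for ranking, recommendation and community detection. When the scores must meet a further goal, such as parity between two groups of nodes, one can leave the filter alone and change what enters it. \citet{kp2023} do so with a multilayer perceptron that runs on each node. Together with the filter, it forms a predict-then-propagate graph neural network \citep{klicpera2019} that acts as a surrogate of the ideal scores.

Their main result (Theorem~4 of that work) states that, for $d$ feature columns, some relu network of width $d+2$ brings the posteriors arbitrarily close to the minimizer of a loss. It assumes a symmetric positive definite filter, a twice differentiable loss, and a domain on which gradients dominate their linearization error. The depth is left to hyperparameter tuning.

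One way to bound the depth is to memorize the ideal prior of each of the $n$ nodes. At constant width and polynomial accuracy, published constructions do this with about $\sqrt{n\log n}$ layers \citep{vardi2022,yang2026}. But memorization ignores the filter. A filter attenuates many directions, so very inaccurate priors can yield accurate posteriors. We determine how much depth this saves.

We make three contributions:
\begin{itemize}[noitemsep,topsep=0pt]
\item[a)] For every filter and every loss, and with one random feature column, we approximate the ideal posteriors at width two and at a depth given by the square root of a log-determinant of the filter (Theorem~\ref{main}). Linear fairness constraints hold exactly.
\item[b)] For arbitrary features, we characterize the reachable posteriors, which exposes a missing hypothesis in the earlier theorem. We approximate all of them with a depth that is larger only by a logarithmic factor (Theorem~\ref{given}).
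\item[c)] We prove lower bounds for relu networks of every shape (Theorem~\ref{lower}). They show that the depth in a) is the best that can be deduced from singular values, and that it is attained by two standard filters (Section~\ref{applications}).
\end{itemize}

\section{Background and Related Work}
Subsection~\ref{setting} fixes the setting. Subsection~\ref{expressive} reviews results on expressive power, and Subsection~\ref{coding} credits the techniques on which our proofs build. Table~\ref{notation} collects the notation. Logarithms have base two. The constants $C,c_0>0$ and those hidden in $O(\cdot)$ are absolute, and $C$ may change between lines.

\begin{table}[hbt]
\centering\footnotesize
\begin{tabular}{l|l}
\textbf{Notation} & \textbf{Interpretation}\\ \hline
$n\geq2$, $d$ & Numbers of nodes and of feature columns\\
$\I$, $\hat A$ & Identity matrix and normalized adjacency matrix\\
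$P$, $\sigma_1\geq\dots\geq\sigma_n$ & Filter with post-processing, and its singular values\\
$q_\infty$, $r_\infty=Pq_\infty$ & Ideal priors and posteriors\\
$H^{(0)}$, $H^{(L)}$ & Node features and edited priors\\
$L$, $K$ & Depth and number of parameters of an architecture\\
$\|x\|$, $\langle x,y\rangle$ & Euclidean norm and inner product\\
$\{x\}$, $\|x\|_{\mathbb T}$ & Fractional part and distance to the nearest integer
\end{tabular}
\caption{Notation. Scalar functions act on vectors element by element.}\label{notation}
\end{table}

\subsection{Graph filters and prior editing}\label{setting}
A graph filter $F(\hat A)$ with post-processing vector $p$ maps priors $q$ to posteriors $Pq$, where $P=\diag(p)F(\hat A)$. Common choices are personalized pagerank $(1-a)(\I-a\hat A)^{-1}$ with $0<a<1$ and the heat kernel $e^{-t(\I-\hat A)}$. We allow $P$ to be any real $n\times n$ matrix. This covers directed graphs, column-wise normalization and singular filters.

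From features $H^{(0)}\in\R^{n\times d}$, a network of depth $L$ computes
\[
H^{(\ell)}=\relu\big(H^{(\ell-1)}W^{(\ell)}+b^{(\ell)}\big)\ \ (\ell<L),\qquad H^{(L)}=H^{(L-1)}W^{(L)}+b^{(L)}\in\R^n,
\]
where all nodes share the biases. The surrogate posteriors are $PH^{(L)}$. The width is the largest number of columns in a hidden layer. An \emph{architecture} fixes the layer sizes and leaves the $K$ weights and biases as arbitrary real numbers.

\subsection{Expressive power}\label{expressive}
The width $d+2$ of \citet{kp2023} comes from the universal approximation theorem of \citet{kidger2020}. \citet{kpk2024} continue the local viewpoint for multidimensional node predictions. \citet{wang2022} obtain universality by learning the filter, whereas here the filter is given. Random node features are a known route to universality \citep{sato2021,abboud2021}, and \citet{gonon2026} give approximation rates for graph neural networks that use them.

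The closest quantitative results concern the memorization of $n$ labeled points. \citet{hernandez2024} use width two and depth $O(n)$, and show that width one fails. For polynomially separated points, \citet{park2021} use width three and depth $O(n^{2/3})$, and \citet{vardi2022} use width twelve and depth $O(\sqrt{n\log n})$ for polynomially many labels. \citet{yang2026} extend the latter construction to a trade-off between width and depth. None of these bounds benefits from an operator applied to the outputs.

\subsection{Coding and counting}\label{coding}
The quantity $\log\det(\I+\delta^{-2}P^TP)$ is twice the mutual information of a Gaussian channel, also called information gain \citep{srinivas2010}. We use the principle that a random codebook can imitate a distribution at a cost equal to a Kullback--Leibler divergence \citep{harsha2010}, applied to blocks of bounded divergence as in \citet{havasi2019}. Errors are passed on to later nodes as in the nearest plane method \citep{babai1986}. \citet{maly2026} use related noise shaping to quantize graph signals. Our sparsification step uses the online leverage scores of \citet{cohen2016}.

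Repeated folding is taken from \citet{telgarsky2016}, and storing a block of data in one weight from \citet{vardi2022}. Fitting many values by winding a line around a torus appears in \citet{yarotsky2021}, and our Fourier estimate follows the classical kernel proof of Kronecker's theorem \citep[see][]{gonek2016}. The lower bounds combine sign counting \citep{warren1968,goldberg1995} with Gaussian small ball estimates in the spirit of \citet{kuelbs1993}.

\section{Prior Editing with Few Layers}\label{theory}
Subsection~\ref{reach} describes which posteriors prior editing can produce. Subsection~\ref{codebooks} builds random codebooks that fit in narrow networks, and Subsection~\ref{mainsec} states the main theorem. Subsection~\ref{givensec} removes the random column, and Subsection~\ref{lowersec} gives the lower bounds.

\subsection{Reachable posteriors}\label{reach}
A \emph{chain} is a network from $\R$ to $\R$ of width two, and its \emph{cost} is its number of hidden layers. Affine maps cost nothing, and costs add under composition. A \emph{run} of a finite set $X\subset\R$ is a set of consecutive elements of $X$. All our networks are assembled from Lemma~\ref{chains} (proof in Appendix~\ref{proofs}).

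\begin{lemma}\label{chains}
Let $X\subset\R$ be finite. If $X$ is split into $k$ runs and $f:X\to\R$ is affine on each run, then a chain of cost $O(k)$ computes $f$. If $X\subset[0,2^j)$ for an integer $j\geq1$, then a chain of cost $O(j)$ computes the fractional part on $X$.
\end{lemma}

Let $\mathcal U$ be the space of signals that agree on any two nodes with equal rows of $H^{(0)}$. Proposition~\ref{exact} (proof in Appendix~\ref{proofs}) is a simple variant of known interpolation results \citep{hernandez2024} and serves as our baseline.

\begin{proposition}\label{exact}
The posteriors of every network lie in $P\mathcal U$. Every element of $P\mathcal U$ is produced exactly by a network of width two and depth $O(1+\dim P\mathcal U)$.
\end{proposition}

Since $P\mathcal U$ is closed, the conclusion of the theorem of \citet{kp2023} holds if and only if $r_\infty\in P\mathcal U$. Its hypotheses do not ensure this. Take personalized pagerank on a cycle of four nodes, so that the all-ones priors $q_0$ have posteriors $r_0=q_0$. Let $s$ indicate one protected node, let $H^{(0)}=[q_0,r_0,s]$, and let the loss be $\|r-r_0-\eta s\|^2$ for any $\eta>0$. The loss is quadratic, so its linearization error is zero and all the hypotheses hold. The unique ideal priors are
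\[
q_\infty=q_0+\tfrac{\eta}{1-a}(s-a\hat As).
\]
They differ between the neighbors of the protected node and the node opposite to it, although these three nodes have equal features. Hence $r_\infty\notin P\mathcal U$. A column of random numbers removes this obstruction, because it makes $\mathcal U=\R^n$ almost surely.

\subsection{Random codebooks in narrow networks}\label{codebooks}
Let $\nu$ be the distribution on $\R$ with density $\frac14 2^{-\lfloor|c|\rfloor}$. Its quantile function is piecewise affine, so it suits Lemma~\ref{chains}. We will assign priors to one block of nodes at a time. If a block should receive the values $w$ but receives $c$, the damage will have the form
\begin{equation}\label{psi}
\Psi(c)=(c-w)^T\Lambda(c-w)-2\langle c-w,w\rangle
\end{equation}
for a positive semidefinite matrix $\Lambda$. Lemma~\ref{mass} (proof in Appendix~\ref{proofs}) bounds the chance that random values do little damage. The bound does not depend on the size of the block.

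\begin{lemma}\label{mass}
Let $B\geq200$, let $\Lambda\in\R^{k\times k}$ be symmetric positive semidefinite with $\log\det(\I+\Lambda)\leq B$, and let $w\in\R^k$ satisfy $\|w\|^2\leq200B$. Then $\nu^k(\Psi\leq54B)\geq2^{-1700B}$.
\end{lemma}

For an integer $B$, let $g_B:[0,1]\to[-2000B,2000B]$ be the quantile function of $\nu$, clipped to this range. It has $O(B)$ affine pieces. By Lemma~\ref{hit} (proof in Appendix~\ref{proofs}), the integer multiples of one random vector form an adequate codebook.

\begin{lemma}\label{hit}
In the setting of Lemma~\ref{mass}, let $B$ be an integer, let $k\leq2^B$, and let $x$ be uniform on $[0,1)^k$. With probability at least $1-2^{-3B}$, some positive integer $\alpha\leq2^{CB}$ satisfies $\Psi\big(g_B(\{\alpha x\})\big)\leq60B$.
\end{lemma}

\subsection{Neural approximation at log-determinant depth}\label{mainsec}
A chain of cost $O(B)$ can hold $B$ multipliers of $B$ bits each. It can also set $B$ priors exactly, so no single direction should be charged more than $B$ bits. This motivates the following quantities.

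\begin{definition}\label{depthdef}
For $\delta>0$, let $\beta_i=\log(1+\sigma_i^2/\delta^2)$. The rate and the spectral depth of $P$ are
\begin{align*}
R(\delta)&=\textstyle\sum_i\beta_i=\log\det(\I+\delta^{-2}P^TP),\\
D(\delta)&=\min\big\{D\geq1:\textstyle\sum_i\min\{D,\beta_i\}\leq D^2\big\}.
\end{align*}
We write $D_*(\delta)$ for the same minimum when the sum includes only the $i$ with $\sigma_i\geq4\delta$.
\end{definition}

The definition gives $D(\delta)\leq\max\{1,\min\{\operatorname{rank}P,\sqrt{R(\delta)}\}\}$. By continuity, the defining inequality is an equality when the minimum exceeds $1$. For $h\geq1$ we have $\log(1+h^2x)\leq h^2\log(1+x)$, and so
\begin{equation}\label{scale}
R(\delta/h)\leq h^2R(\delta),\qquad D(\delta/h)\leq h^2D(\delta).
\end{equation}
Theorem~\ref{main} (proof in Appendix~\ref{proofs}) is our main result.

\begin{theorem}\label{main}
Fix a filter $P$, priors $q_\infty\in\R^n$ with posteriors $r_\infty=Pq_\infty$, an accuracy $\delta>0$, and a matrix $\Gamma\in\R^{m\times n}$ with $m\geq0$. Let one column of $H^{(0)}$ consist of independent uniform values in $[0,1)$. With probability at least $1-1/n$, there is a network of width two and depth
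\[
L\leq C\big(D(\delta)+m+\log n\big)
\]
whose posteriors $r=PH^{(L)}$ satisfy
\[
\|r-r_\infty\|\leq\delta\|q_\infty\|\qquad\text{and}\qquad\Gamma r=\Gamma r_\infty .
\]
\end{theorem}

The loss enters only through $r_\infty$. For an invertible filter, $r_\infty$ may be a global minimizer of any loss, at any distance from the original posteriors. No smoothness or regularization is needed.

Since $R(\delta)\leq n\log(1+\sigma_1^2/\delta^2)$, the bound is $O(\sqrt{n\log n})$ whenever $\sigma_1/\delta$ is polynomial in $n$ and $m$ is fixed. It is much smaller when the filter smooths. The rate $R(\delta)$ can then be far below one bit per node, and the edited priors need not resemble $q_\infty$.

\subsection{Keeping the original features}\label{givensec}
Without a random column, we approximate with sparse priors. The auxiliary Lemma~\ref{sparse} (proof in Appendix~\ref{proofs}) implements them.

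\begin{lemma}\label{sparse}
Let $t_1,\dots,t_N\in[0,1]$, with $N\geq2$, have mutual distances at least $1/\Delta$. Let $y\in[-1,1]^N$ have support $J$ of size $k\geq1$, and let $b\geq\log N$. A chain of cost $O(\sqrt{kb}+b+\log\Delta)$ maps $t_i$ to $0$ for $i\notin J$, and to within $2^{-b}$ of $y_i$ for $i\in J$.
\end{lemma}

Theorem~\ref{given} (proof in Appendix~\ref{proofs}) is deterministic. By Proposition~\ref{exact}, it covers every target for which the earlier theorem's conclusion is true.

\begin{theorem}\label{given}
Let $H^{(0)}$ be arbitrary, and let $\Delta\geq1$ be such that some affine map sends its distinct rows to points of $[0,1]$ with mutual distances at least $1/\Delta$. Let $\delta>0$ and $b=\log(n+n\sigma_1/\delta)$. For every $q_\infty\in\mathcal U$, a network of width two and depth
\[
O\big(\sqrt{R(\delta)\,b}+b+\log\Delta\big)
\]
satisfies $\|PH^{(L)}-Pq_\infty\|\leq\delta\|q_\infty\|$.
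\end{theorem}

\subsection{Lower bounds}\label{lowersec}
We now compare with relu networks of any width and depth. The features may be fixed or random, but they are chosen without knowledge of the target.

\begin{definition}\label{adequate}
An architecture is $\delta$-adequate for $P$ if, for each $q\in\R^n$, with probability at least $1/2$ over the features, some choice of parameters gives $\|PH^{(L)}-Pq\|\leq\delta\|q\|$.
\end{definition}

Networks can be padded with the layer $\relu(z)-\relu(-z)$, so Theorem~\ref{main} gives a $\delta$-adequate architecture with $O(d+D(\delta)+\log n)$ parameters. Lemma~\ref{cover} limits how many different outputs an architecture has, and leads to Theorem~\ref{lower} (proofs in Appendix~\ref{proofs}).

\begin{lemma}\label{cover}
Fix the features, an architecture with $K$ parameters, a matrix $T\in\R^{k\times n}$ with $k\leq n$, and $\varrho\geq1$. The vectors $TH^{(L)}$ of norm at most $\varrho$ can be split into at most $2^{CK(K+\log(n\varrho))}$ sets of diameter at most $1$.
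\end{lemma}

\begin{theorem}\label{lower}
\begin{itemize}[noitemsep,topsep=0pt]
\item[a)] For every $P$ and all features, which may depend on $P$, a $\delta$-adequate architecture has $K\geq c_0D_*(\delta)-\log n$.
\item[b)] Fix singular values with $\sigma_1\geq4\delta$ and a distribution of the features. An architecture that is $\delta$-adequate for all symmetric positive semidefinite matrices with these singular values has $K\geq c_0D(\delta)-\log n$.
\end{itemize}
\end{theorem}

For fixed $d$ and any fixed width, including $d+2$, the number $K$ is at most a constant times $L$. Both parts are then lower bounds on the depth.

\section{Surrogates of Fairness-Aware Diffusion}\label{applications}
We first explain how parity constraints fit into Theorem~\ref{main}. We then compute the optimal depth for two standard filters, with symmetric normalization and no post-processing.

\subsection{Exact parity}
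Posteriors are $\phi$-fair for a protected group $S$ when $\sum_{v\in S}r[v]=\phi\sum_vr[v]$ \citep{tsioutsiouliklis2021}. This is one linear equation, which we can take as a row of $\Gamma$. If $r_\infty$ is $\phi$-fair, the surrogate is then exactly $\phi$-fair, with no rescaling after the filter. Likewise, $O(m)$ extra layers preserve the score masses of $m$ possibly overlapping groups.

\subsection{Heat kernels}
Corollary~\ref{heat} (proof in Appendix~\ref{proofs}) shows how the depth falls as diffusion runs longer.

\begin{corollary}\label{heat}
Let $P=e^{-t(\I-\hat A)}$ on the $\sqrt n\times\sqrt n$ torus, where $\sqrt n\geq3$, and let $4\leq\log(1/\delta)\leq t\leq n$. Then $D(\delta)$ and $D_*(\delta)$ are both within constant factors of $\sqrt{n/t}\,\log(1/\delta)$.
\end{corollary}

Up to the additive $\log n$, this many layers suffice, and no choice of features or architecture needs fewer parameters in order of magnitude.

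\subsection{Personalized pagerank}
Singular values below $\delta$ contribute to $D(\delta)$, even though the corresponding parts of the target could be ignored. Corollary~\ref{ppr} (proof in Appendix~\ref{proofs}) shows that this contribution is real for an ordinary filter.

\begin{corollary}\label{ppr}
Let $P=(1-a)(\I-a\hat A)^{-1}$ on a regular graph. Suppose that all but two eigenvalues of $\hat A$ are at most $1-\gamma$, where $0<\gamma\leq1$. Suppose also that at most a fraction $(1-a)/2$ of the edges crosses some partition into equal halves. Let $1-a\leq\delta\leq1/4$ and $X=(1-a)\sqrt n/\delta$. Then $D(\delta)\leq2+2X/\gamma$. If the rows of $H^{(0)}$ are exchangeable, every $\delta$-adequate architecture has $K\geq c_0X-\log n$.
\end{corollary}

An example is two copies of an expander of degree at least $2/(1-a)$, joined by a perfect matching, with a random column and constant columns as features. For fixed $\gamma$, the optimal depth at bounded width has order $(1-a)\sqrt n/\delta$, up to the additive $\log n$.

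\section{Discussion}
We record the conditions under which the bounds are tight, and what they do not say about practice.

\subsection{Scope of the bounds}
The probability in Theorem~\ref{main} refers to an objective fixed before the column is drawn. This suits surrogates that are fitted at runtime, but we do not claim that one draw serves all objectives at once. Theorem~\ref{given} does serve all reachable objectives. We do not know whether its factor $\sqrt b$ is needed.

Theorem~\ref{lower}b) is a worst case over matrices with a given spectrum. Like Corollary~\ref{ppr}, it concerns features that do not reveal the graph's structure. More informative features can reduce the depth, though not below the bound of Theorem~\ref{lower}a).

\subsection{Computational limitations}
Our results, like the theorem they improve, assert that parameters exist. They do not show that gradient descent finds them. The constants are large and the weights need high precision. We therefore report no experiments.

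\section{Conclusions and Future Work}
The depth needed to steer a graph filter by prior editing is described by a truncated log-determinant of the filter. Width two attains this depth for arbitrary filters and losses, and keeps parity constraints exact. Natural next questions are the optimal depth under bounded weight precision, the removal of the logarithmic factor for arbitrary features, and the efficient computation of the surrogates.

\clearpage
\appendix
\section{Proofs}\label{proofs}
Each result is recalled briefly and then proved, in order of appearance.

\medskip\noindent\textbf{Lemma~\ref{chains}} \textit{Chains compute run-wise affine maps and fractional parts on finite sets.}

\begin{proof}
After rescaling the output, assume $f(X)\subset[0,1]$. On run $h=1,\dots,k$, put $G=4h\pm f$, with the sign that makes $G$ non-decreasing there. Then $G$ extends to a continuous non-decreasing piecewise affine function on $\R$ with at most $2k$ knots and with slope one outside a bounded interval.

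If $G$ has a maximal flat piece $[s,s']$, let $\psi(z)=\relu(z-s')-\relu(s-z)$. If $G$ is strictly increasing and has a knot $s$, let $\psi(z)=\alpha\relu(z-s)-\relu(s-z)$, where $\alpha$ is the right slope at $s$ divided by the left slope. In both cases $G=G'\circ\psi$, where $G'$ is continuous, non-decreasing and piecewise affine, has no unbounded flat piece, and has fewer knots. By induction, $G$ has cost at most $2k$.

On $X$, the function $f$ is the distance from $G$ to $4\mathbb Z$. For $i\geq2$, the fold $z\mapsto|z-2^i|$ has cost one, maps $[0,2^{i+1}]$ into $[0,2^i]$, and preserves this distance. After $O(\log(k+1))$ folds the values lie in $[0,4]$, where the distance is $2-|z-2|$.

For the fractional part, go through $i=j-1,\dots,0$ and subtract $2^i$ from the values that are at least $2^i$. Each step is affine on at most two runs and has cost $O(1)$.
\end{proof}

\noindent\textbf{Proposition~\ref{exact}} \textit{The reachable set is $P\mathcal U$, and width two reaches all of it.}

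\begin{proof}
Equal rows give equal outputs, so $H^{(L)}\in\mathcal U$. The images under $P$ of the indicators of classes of equal rows span $P\mathcal U$, and $k=\dim P\mathcal U$ of them form a basis. Each element of $P\mathcal U$ thus comes from priors supported on $k$ classes. Map the distinct rows injectively to $\R$ by a linear function. These priors are then constant on each of at most $2k+1$ runs, and Lemma~\ref{chains} applies.
\end{proof}

\noindent\textbf{Lemma~\ref{mass}} \textit{If $\log\det(\I+\Lambda)\leq B$ and $\|w\|^2\leq200B$, then $\nu^k(\Psi\leq54B)\geq2^{-1700B}$.}

\begin{proof}
We first show that for all $t\in\R$ and $\ell\geq0$ there is a distribution $Q_{t,\ell}$ with
\begin{equation}\label{single}
\text{mean }t,\qquad\text{variance at most }\frac{10}{1+\ell},\qquad \mathrm{KL}(Q_{t,\ell}\,\|\,\nu)\leq4\big(t^2+\log(1+\ell)\big).
\end{equation}
Under $\nu$ we have $\E|c|=3/2$ and $\E c^2=13/3$. If $|t|\leq1$ and $\ell\leq1$, multiply the density of $\nu$ by $1+\frac{2t}3\operatorname{sign}(c)$. The mean becomes $t$, the second moment is unchanged, and the divergence is at most $\log(1+4t^2/9)\leq t^2$ by Jensen's inequality. Otherwise, take the uniform distribution on the interval with center $t$ and radius $(1+\ell)^{-1/2}$. Its divergence is at most $\frac12\log(1+\ell)+|t|+2$. This gives \eqref{single}, because now $t^2+\log(1+\ell)\geq1$.

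Factor $\I+\Lambda=T^T\diag([1+\ell_i]_i)T$, where $T$ is lower triangular with unit diagonal. The $i$-th column $x$ of $T^{-1}$ has $x_i=1$, so $1+\ell_i=x^T(\I+\Lambda)x\geq1$. Also $\sum_i\log(1+\ell_i)\leq B$. For $i=1,\dots,k$ in turn, put
\[
t_i=w_i-\sum_{j<i}T_{ij}(c_j-w_j)
\]
and draw $c_i$ from $Q_{t_i,\ell_i}$. Let $Q$ be the law of $c$.

The entries of $e=c-t=T(c-w)$ are martingale differences with $\E e_i^2\leq10/(1+\ell_i)$. Hence $\E c=\E t=w$, and the covariance of $c$ is at most $10(\I+\Lambda)^{-1}\preceq10\,\I$. Moreover,
\[
\E(c-w)^T(\I+\Lambda)(c-w)=\sum_i(1+\ell_i)\E e_i^2,\qquad \E\|c-w\|^2=\sum_i\E e_i^2+\E\|t-w\|^2 .
\]
Subtracting gives
\[
\E(c-w)^T\Lambda(c-w)+\E\|t-w\|^2=\sum_i\ell_i\E e_i^2\leq10\sum_i\frac{\ell_i}{1+\ell_i}\leq10B.
\]
The covariance bound gives $\E\langle c-w,w\rangle^2\leq2000B\leq10B^2$. By Markov's inequality, each of the events $(c-w)^T\Lambda(c-w)>40B$ and $|\langle c-w,w\rangle|>7B$ has probability at most $1/4$. So the set $\mathcal A$ where $\Psi\leq54B$ has $Q(\mathcal A)\geq1/2$.

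We have $\E\|t\|^2=\|w\|^2+\E\|t-w\|^2\leq210B$. The chain rule and \eqref{single} then give $\mathrm{KL}(Q\,\|\,\nu^k)\leq844B$. By data processing, $\mathrm{KL}(Q\,\|\,\nu^k)\geq Q(\mathcal A)\log(1/\nu^k(\mathcal A))-1$. Therefore $\log(1/\nu^k(\mathcal A))\leq2(844B+1)\leq1700B$.
\end{proof}

\noindent\textbf{Lemma~\ref{hit}} \textit{With probability at least $1-2^{-3B}$, some integer $\alpha\leq2^{CB}$ has $\Psi(g_B(\{\alpha x\}))\leq60B$.}

\begin{proof}
Let $f(u)=\min\{1,\relu(60B-\Psi(g_B(u)))\}$ on $[0,1]^k$. Clipping changes a sample of $\nu$ with probability $2^{-2000B}$. By Lemma~\ref{mass},
\[
\int f\geq2^{-1700B}-k2^{-2000B}\geq2^{-1701B}.
\]
The slopes of $g_B$ are at most $2^{2000B+1}$, its values are $O(B)$, and $k$ and the eigenvalues of $\Lambda$ are at most $2^B$. So $f$ has a Lipschitz constant $\lambda=2^{O(B)}$ for the maximum norm.

Let $A$ be a positive integer, and let $\alpha$ range over $A^2+1,\dots,A^2+A$. Each $\{\alpha x\}$ is uniform. For distinct $\alpha,\alpha'$ in this range, $h=\alpha/\gcd(\alpha,\alpha')$ is at least $A$. Given $\{\alpha x_i\}$, the value $\{\alpha'x_i\}$ is uniform on $h$ points, one in each interval $[j/h,(j+1)/h)$. Replace it by a uniform point of the same interval, independently for each $i$. This moves every coordinate by at most $1/A$ and produces a uniform vector independent of $\{\alpha x\}$. Hence the covariance of $f(\{\alpha x\})$ and $f(\{\alpha'x\})$ is at most $\lambda/A$.

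The average of the $A$ values $f(\{\alpha x\})$ therefore has variance at most $(1+\lambda)/A$. By Chebyshev's inequality, it vanishes with probability at most $(1+\lambda)2^{3402B}/A$. This is at most $2^{-3B}$ for some $A=2^{O(B)}$.
\end{proof}

\noindent\textbf{Theorem~\ref{main}} \textit{With a random column, width two and depth $O(D(\delta)+m+\log n)$ give $\|r-r_\infty\|\leq\delta\|q_\infty\|$ and $\Gamma r=\Gamma r_\infty$, with probability at least $1-1/n$.}

\begin{proof}
\emph{An identity for error feedback.} For any matrix $M$ with columns $M_1,M_2,\dots$, put $S_i=\I+\sum_{v\leq i}M_vM_v^T$ and
\begin{equation}\label{ridge}
V_i(\rho)=\rho^TS_i^{-1}\rho=\min_{z\in\R^i}\Big(\Big\|\rho-\sum_{v\leq i}z_vM_v\Big\|^2+\|z\|^2\Big).
\end{equation}
The second equality is the ridge regression formula. Let $G=\{i'+1,\dots,i\}$, let $M_G$ consist of the corresponding columns, let $\Lambda=M_G^TS_{i'}^{-1}M_G$, and let $w$ be the restriction to $G$ of the minimizer in \eqref{ridge}. The function $c\mapsto V_{i'}(\rho-M_Gc)+\|c\|^2$ has quadratic part $\I+\Lambda$ and attains its minimum $V_i(\rho)$ at $w$. So it equals $V_i(\rho)+(c-w)^T(\I+\Lambda)(c-w)$. With $\Psi$ as in \eqref{psi}, this and the matrix determinant lemma give
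\begin{equation}\label{feedback}
V_{i'}(\rho-M_Gc)=V_i(\rho)-\|w\|^2+\Psi(c),\qquad\det(\I+\Lambda)=\frac{\det S_i}{\det S_{i'}}.
\end{equation}

\emph{Normalization.} Let $\delta'=\delta/80$ and $B=200+\lceil D(\delta')+m+\log n\rceil$. By \eqref{scale}, it suffices to reach depth $O(B)$. The case $q_\infty=0$ is trivial, and the last layer can absorb a scalar, so assume $\|q_\infty\|=B$.

Let $M$ be $P/\delta'$ stacked on top of $\omega\Gamma P$, where $\omega$ is a large number chosen below. Its singular values satisfy $\mu_{i+m}\leq\sigma_i/\delta'$ by interlacing. For $B\geq D$ we have $\min\{B,\beta\}\leq(B/D)\min\{D,\beta\}$. Therefore, for every $\omega$,
\begin{equation}\label{budget}
\sum_i\min\{B,\log(1+\mu_i^2)\}\leq mB+BD(\delta')\leq B^2.
\end{equation}

\emph{Anchors.} By \eqref{budget}, the number $j$ of indices with $\log(1+\mu_i^2)>B$ is at most $B$. The $j\times j$ principal minors of $\I+M^TM$ sum to the $j$-th elementary symmetric function of its eigenvalues. Hence some $j$ nodes have a minor of at least $n^{-j}\prod_{i\leq j}(1+\mu_i^2)$. Add at most $m$ nodes, chosen independently of $\omega$, whose columns span the range of $\Gamma P$. Call all these nodes \emph{anchors} and number them $1,\dots,k_0$, so that $k_0\leq2B$. Adding nodes does not decrease the minor, and the minor of the anchors equals $\det S_{k_0}$. For any numbering of the other nodes, the numbers $\gamma_v=\log(\det S_v/\det S_{v-1})\geq0$ thus satisfy
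\begin{equation}\label{total}
\sum_{v>k_0}\gamma_v\leq\sum_{i>j}\log(1+\mu_i^2)+j\log n\leq2B^2.
\end{equation}

\emph{Ordering.} Let $\xi$ be the random column. The integers $\lfloor2^{3B}\xi_v\rfloor$ are distinct except with probability at most $n^22^{-3B-1}\leq1/(2n)$. Condition on distinct values of these integers. This fixes the order of the $\xi_v$, while the \emph{phases} $x_v=\{2^{3B}\xi_v\}$ remain independent and uniform. Number the non-anchors $k_0+1,\dots,n$ in increasing order of $\xi$. Call such a node \emph{heavy} if $\gamma_v>B/2$.

\emph{Assigning priors.} Start with $i=n$ and $\rho=Mq_\infty$. While $i>k_0$, perform the following step.
\begin{enumerate}[noitemsep]
\item Let $z$ be the minimizer in \eqref{ridge}. The \emph{load} of a set is the sum of $\gamma_v+z_v^2/400$ over it.
\item Start from $G=\{i\}$. Keep adding the next lower node while the load of $G$ is below $B/2$ and that node exists and is neither an anchor nor heavy. Write $G=\{i'+1,\dots,i\}$.
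\item Give node $i'+1$ the exact value $c_{i'+1}=z_{i'+1}$. On $G^\circ=G\setminus\{i'+1\}$, put $c_v=g_B(\{\alpha x_v\})$, where $\alpha\leq2^{CB}$ is the least positive integer that makes $\Psi(c)\leq60B$.
\item Replace $(i,\rho)$ by $(i',\rho-M_Gc)$.
\end{enumerate}
We check that $\alpha$ exists with high probability. If $G^\circ$ is empty, then $\Psi(c)=0$. Otherwise $G^\circ$ has load below $B/2$ and $G$ has no heavy node. So the restriction of $w$ to $G^\circ$ has squared norm at most $200B$, and $\log\det(\I+\Lambda)=\sum_{v\in G}\gamma_v\leq B$. The same determinant bound holds for the principal submatrix on $G^\circ$, because $\I+\Lambda\succeq\I$. As $c$ and $w$ agree at $i'+1$, the value $\Psi(c)$ is the expression \eqref{psi} formed from this submatrix and this restriction. These data and $G$ depend only on phases of nodes above $i$, so the phases in $G^\circ$ are still independent and uniform. By Lemma~\ref{hit}, the step fails with conditional probability at most $2^{-3B}$. Some step fails with probability at most $n2^{-3B}\leq1/(2n)$. Assume from now on that none does.

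\emph{Number of steps and error.} Consider
\[
\Phi=V_i(\rho)/400+\sum_{k_0<v\leq i}\gamma_v\geq0.
\]
Taking $z=q_\infty$ in \eqref{ridge} and using \eqref{total} shows that initially $\Phi\leq3B^2$. By \eqref{feedback}, a step changes $\Phi$ by at most $0.15B$ minus the load of $G$. Call a step \emph{full} if this load is at least $B/2$. A step that is not full is either the last one or is followed by a heavy node, and hence by a full step. At any time when $f$ full steps have occurred, at most $f+1$ others have, so
\[
0\leq\Phi\leq3B^2-0.35Bf+0.15B(f+1)\leq4B^2-0.2Bf.
\]
Thus there are at most $41B$ steps, and $V_i(\rho)\leq(40B)^2$ throughout.

When $i=k_0$, give the anchors the values of the minimizer in \eqref{ridge}. The resulting priors $\hat q$ satisfy $\|M(q_\infty-\hat q)\|\leq40B$, and every exact value has magnitude at most $40B$. In particular,
\[
\|P(q_\infty-\hat q)\|\leq\delta B/2,\qquad\|\Gamma P(q_\infty-\hat q)\|\leq40B/\omega .
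\]
Cancel the second residual by changing the priors of the spanning anchors. This change is a fixed linear function of the residual, independent of $\omega$ and $\xi$. So $\omega$ can be chosen in advance to make the change at most $B$ in each prior and at most $\delta B/2$ in posterior norm. Both conclusions now hold for $\hat q$.

\emph{The network.} The anchors, the other exact nodes, and the pieces into which anchors cut the sets $G^\circ$ split the values $\xi_v$ into $O(B)$ runs. On a piece of $G^\circ$, apply $\xi\mapsto\alpha2^{3B}\xi$ with that step's $\alpha$. Send each anchor or exact node to a constant $\theta\in(0,1)$ with $g_B(\theta)=\hat q_v$, which exists since $|\hat q_v|\leq41B$. Then take the fractional part and apply $g_B$. Since $\{\alpha2^{3B}\xi_v\}=\{\alpha x_v\}$, the output is $\hat q$. By Lemma~\ref{chains}, each of the three stages has cost $O(B)$.
\end{proof}

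\noindent\textbf{Lemma~\ref{sparse}} \textit{A vector with $k$ non-zero entries is reproduced to $b$ bits, with exact zeros, at cost $O(\sqrt{kb}+b+\log\Delta)$.}

\begin{proof}
\emph{Hashing.} Let $\kappa=2\lceil\sqrt k\rceil$ and $\tau=1/(8N^2)$. Draw $\alpha\in[0,\Delta]$ and $\alpha'\in[0,1]$ independently and uniformly, and put $u_i=\{\alpha t_i+\alpha'\}$ and $z_i=\{\kappa^4u_i\}$. For $i\neq j$ and a positive integer $h$, the number $h\alpha(t_i-t_j)$ is uniform on an interval of length at least one. So $\|h(u_i-u_j)\|_{\mathbb T}<\epsilon$ has probability at most $4\epsilon$. With probability at least $1-\frac18-\frac14-\frac1{16}$, all of the following hold:
\begin{itemize}[noitemsep]
\item the $u_i$ with $i\in J$ are at least $\kappa^{-4}$ apart;
\item all $z_i$ are at least $\tau$ apart;
\item all $z_i$ are at most $1-\tau$.
\end{itemize}
Fix such $\alpha,\alpha'$. Call the first four base-$\kappa$ digits of $u_i$ its \emph{word}. The words on $J$ are distinct, and $\{\kappa^su_i\}\leq1-\tau\kappa^{s-4}$ for $0\leq s\leq4$.

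\emph{Breaking integer relations.} Let $\eta=\tau\kappa^{-4}/4$. Let $\zeta_0$ and $\zeta_{s,e}$, for $1\leq s\leq4$ and $0\leq e<\kappa$, be independent and uniform on $[0,\eta]$. Define
\[
x_i^{(0)}=u_i+\zeta_0,\qquad x_i^{(s)}=(\kappa+\zeta_{s,e})x_i^{(s-1)}-e,\quad\text{where }e=\lfloor\kappa x_i^{(s-1)}\rfloor .
\]
By induction, $e$ is the $s$-th digit of $u_i$ and
\[
0\leq x_i^{(s)}-\{\kappa^su_i\}\leq\eta(1+\dots+\kappa^s)\leq\tau\kappa^{s-4}/2.
\]
So $x_i=x_i^{(4)}$ lies in $[z_i,z_i+\tau/2]$, and the order of the $x_i$ is not random. For every outcome, Lemma~\ref{chains} computes $t_i\mapsto x_i$ at cost $O(\sqrt k+\log\Delta)$.

Let $c\neq0$ be an integer vector with at most one non-zero entry outside $J$. We claim that
\begin{equation}\label{free}
\E|\langle c,x\rangle|^{-1/2}\leq(3\eta^{-1/2})^5\leq N^C.
\end{equation}
The function $\langle c,x\rangle$ is affine in each $\zeta$ separately. If $f$ is affine in one of them, integrating over that variable gives $\E|f|^{-1/2}\leq3\eta^{-1/2}\E|\partial f/\partial\zeta|^{-1/2}$. Take the word $(e_1,\dots,e_4)$ of a point in the support of $c$. Differentiating in $\zeta_{1,e_1},\dots,\zeta_{4,e_4}$ leaves $\sum c_i(u_i+\zeta_0)$, summed over the one or two support points with this word. If these $c_i$ have a non-zero sum, differentiating in $\zeta_0$ gives a non-zero integer. Otherwise the expression is a constant $c_i(u_i-u_j)$, of magnitude at least $\tau\kappa^{-4}\geq\eta$. Both cases give \eqref{free}.

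\emph{Choosing slopes.} Let $h=\lceil\sqrt{k/b}\rceil$. Split the $x_i$ into $\lceil k/h\rceil$ runs, each with between $1$ and $h$ indices from $J$. Put $\omega=1/(16N)$. For $i\in J$, let $\theta_i=\omega(2+y_i)/4$ and $\rho_i=\omega2^{-b}/4$. For $i\notin J$, let $\theta_i=0$ and $\rho_i=2\omega$. Define
\[
\varphi_i(s)=\rho_i^{-1}\relu\big(1-\|sx_i-\theta_i\|_{\mathbb T}/\rho_i\big).
\]
The periodic triangle $\rho^{-1}\relu(1-\|\cdot\|_{\mathbb T}/\rho)$ has mean one and non-negative Fourier coefficients that sum to $1/\rho$. The mean of $e^{2\pi\mathrm i s\lambda}$ over $s\in[0,A]$ has magnitude at most $(A|\lambda|)^{-1/2}$. Let $S$ consist of the indices from $J$ in one run, with at most one more index of that run. Expanding in Fourier series and using \eqref{free} gives
\[
\E\bigg|\frac1A\int_0^A\prod_{i\in S}\varphi_i(s)\,ds-1\bigg|\leq N^CA^{-1/2}\prod_{i\in S}\rho_i^{-1}\leq A^{-1/2}2^{O(hb)}.
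\]
There are at most $N$ such sets. For some $A=2^{O(hb)}$ we can therefore fix an outcome $x$ for which all these means lie in $[1/2,3/2]$. For each run $G$, the function
\[
\Big(1-4\omega\sum_{j\in G\setminus J}\varphi_j\Big)\prod_{i\in G\cap J}\varphi_i
\]
then has mean at least $1/2-6\omega N>0$, so it is positive at some $s_G\in[0,A]$. This forces $|\{s_Gx_i\}-\theta_i|<\rho_i$ on $G\cap J$, and $\{s_Gx_j\}>\omega$ on $G\setminus J$.

Multiply each run $G$ by $s_G$ and take fractional parts. Then apply the function equal to $4\theta/\omega-2$ for $\theta\leq\omega$ and to zero for $\theta>\omega$. The outputs are as required, and these stages cost $O(k/h+hb)=O(\sqrt{kb}+b)$.
\end{proof}

\noindent\textbf{Theorem~\ref{given}} \textit{For arbitrary features and $q_\infty\in\mathcal U$, depth $O(\sqrt{R(\delta)b}+b+\log\Delta)$ suffices.}

\begin{proof}
Assume $\|q_\infty\|=1$ and that there are $N\geq2$ distinct rows; the other cases follow by scaling or are trivial. Let the columns of $U\in\R^{n\times N}$ be the normalized indicators of the classes of equal rows. Write $q_\infty=Uy$, so $\|y\|=1$, and put $M=4PU/\delta$. In the notation of \eqref{ridge}, let $\ell_i=M_i^TS_{i-1}^{-1}M_i$. The singular values of $PU$ are at most those of $P$, so
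\[
\sum_i\min\{1,\ell_i\}\leq\sum_i\log(1+\ell_i)=\log\det S_N\leq R(\delta/4).
\]

Start from $\rho=My$ and apply \eqref{feedback} to the blocks $\{i\}$ for $i=N,\dots,1$. If the ideal value at step $i$ is $w_i$, put $c_i=w_i/\pi_i$ with probability $\pi_i=\min\{1,2\ell_i+1/N\}$, and $c_i=0$ otherwise. The conditional mean of $\Psi(c_i)$ is $\ell_iw_i^2(1-\pi_i)/\pi_i\leq w_i^2/2$. Summing gives
\[
\E\Big(\|M(y-c)\|^2+\tfrac12\sum_iw_i^2\Big)\leq V_N(My)\leq1 .
\]
The expected number of non-zero $c_i$ is at most $2R(\delta/4)+1$. By Markov's inequality, some outcome exceeds neither bound by more than a factor of three. For this outcome, $\|PU(y-c)\|\leq\delta/2$, all $|c_i|\leq3n$, and $c$ has $O(R(\delta)+1)$ non-zero entries by \eqref{scale}.

If $c=0$, use the zero network. Otherwise apply Lemma~\ref{sparse}, with $5b$ bits, to the class values of $Uc/(3n)$, and multiply the output by $3n$. The added posterior error is at most $3\sigma_1n^{3/2}2^{-5b}\leq\delta/2$.
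\end{proof}

\noindent\textbf{Lemma~\ref{cover}} \textit{The vectors $TH^{(L)}$ of norm at most $\varrho$ split into $2^{CK(K+\log(n\varrho))}$ sets of diameter at most $1$.}

\begin{proof}
We use the following bound \citep{warren1968,goldberg1995}: $s\geq1$ real polynomials of degree at most $h\geq1$ in $K$ variables take at most $(8ehs)^K$ sign vectors in $\{-,0,+\}^s$.

The architecture has at most $K$ neurons and $K$ layers. For a fixed node and a fixed choice of active neurons, each pre-activation is a polynomial of degree at most $K$ in the parameters. The signs of these at most $nK2^K$ polynomials determine, layer by layer, the active neurons at every node. This splits the parameter space into $2^{O(K(K+\log n))}$ parts, on each of which $TH^{(L)}$ is a polynomial map of degree at most $K$.

Within each part, compare every coordinate of $TH^{(L)}$ with every multiple of $n^{-1/2}$ in $[-\varrho-1,\varrho+1]$. These $O(n^2\varrho)$ comparisons have $2^{O(K\log(Kn\varrho))}$ outcomes. Two vectors of norm at most $\varrho$ with the same outcome are within distance $1$.
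\end{proof}

\noindent\textbf{Theorem~\ref{lower}} \textit{Adequacy requires $K+\log n\geq c_0D_*(\delta)$ for each filter, and $K+\log n\geq c_0D(\delta)$ over all matrices with a given spectrum.}

\begin{proof}
In each part we draw a random instance independently of the features. By adequacy and averaging, some fixed value of the features succeeds on it with probability at least $1/2$. Fix this value. Let $D$ denote $D_*(\delta)$ in a) and $D(\delta)$ in b). By decreasing $c_0$, we may assume that $D$, and hence $n$, exceeds any given constant.

a) Let $k$ singular values be at least $4\delta$, with right singular vectors $v_1,\dots,v_k$. Put $\mu_i=\min\{\sigma_i/\delta,2^{D+1}\}$, and let $T$ have rows $\mu_iv_i^T$. For $x\geq4$ we have $\log(x/2)\geq\frac15\log(1+x^2)$, so
\[
\sum_{i\leq k}\log(\mu_i/2)\geq\frac15\sum_{i\leq k}\min\{D,\beta_i\}=\frac{D^2}5.
\]
Draw $q$ uniformly from the unit ball of the span of the $v_i$. Then $Tq$ is uniform in an ellipsoid with semi-axes $\mu_i$. It falls in a given ball of radius $2$ with probability at most $\prod_i(2/\mu_i)\leq2^{-D^2/5}$. Success implies $\|TH^{(L)}-Tq\|\leq1$. Lemma~\ref{cover} with $\varrho=2^{D+2}$ gives
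\[
\tfrac12\leq2^{CK(K+D+\log n)-D^2/5},
\]
and hence $D=O(K+\log n)$.

b) Let $O$ be a uniformly random orthogonal matrix, let $P=O\diag([\sigma_i]_i)O^T$, and let $q=Oe_1$, where $e_1$ is the first basis vector. Put $\mu_i=\min\{\sigma_i/\delta,2^D\}$, so $\mu_1\geq4$. Suppose that a fixed vector $c$ is within $2^{-D}$ of a successful output. Then $u=O^Tc$ satisfies $\|\diag(\mu)(u-e_1)\|\leq2$, and so
\begin{equation}\label{event}
u_1\geq\tfrac12,\qquad\sum_{i\geq2}\mu_i^2u_i^2\leq4.
\end{equation}

This is impossible for $c=0$. Otherwise $u$ is uniform on a sphere. Multiply it by an independent copy of $\sqrt{\chi_n^2/n}$, which lies in $[1/2,2]$ with probability at least $1/2$. The result $Z$ has independent centered Gaussian entries of variance $s^2=\|c\|^2/n$. For every $\lambda>0$, Chernoff's bound shows that \eqref{event} has probability at most
\[
2\Pr\big(Z_1\geq\tfrac14\big)\Pr\Big(\sum_{i\geq2}\mu_i^2Z_i^2\leq16\Big)\leq2e^{16\lambda-1/(32s^2)}\prod_{i\geq2}(1+2\lambda s^2\mu_i^2)^{-1/2}.
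\]
With $\lambda=1/(512s^2)+1/2$, this is at most
\begin{equation}\label{smallball}
2e^8\prod_{i\geq2}\big(1+\mu_i^2/256\big)^{-1/4}\prod_{i\geq2}\big(1+s^2\mu_i^2\big)^{-1/4}.
\end{equation}

We have $\log(1+\mu_i^2/256)\geq\min\{D,\beta_i\}/256$ and $\sum_{i\geq2}\min\{D,\beta_i\}\geq D^2-D\geq D^2/2$. So the first product is at most $2^{-D^2/2048}$. The indices with $\mu_i^2<1/n$ contribute at most $2$ to $\sum_i\min\{D,\beta_i\}=D^2$. Hence at least $D/2$ indices $i\geq2$ have $\mu_i^2\geq1/n$. The second product is therefore at most $2^{-jD/4}$ when $\|c\|\geq2^jn$, and it is always at most $1$.

Group the outputs by norm, into $[0,2n]$ for $j=0$ and $(2^jn,2^{j+1}n]$ for $j\geq1$. By Lemma~\ref{cover} with $T=2^D\I$, group $j$ contains a $2^{-D}$-net of size at most $2^{CK(K+D+j+\log n)}$. Applying \eqref{smallball} to all net points gives
\[
\tfrac12\leq2e^8\,2^{-D^2/2048}\sum_{j\geq0}2^{CK(K+D+j+\log n)-jD/4}.
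\]
For small $c_0$ and large $D$, this is false whenever $K+\log n\leq c_0D$.
\end{proof}

\noindent\textbf{Corollary~\ref{heat}} \textit{For the heat kernel on a torus, $D(\delta)$ and $D_*(\delta)$ have order $\sqrt{n/t}\log(1/\delta)$.}

\begin{proof}
Write $b=\log(1/\delta)$. The eigenvalues of $\I-\hat A$ are $\sin^2(\pi j_1/\sqrt n)+\sin^2(\pi j_2/\sqrt n)$ for integer points $j\in(-\sqrt n/2,\sqrt n/2]^2$. They lie between $4\|j\|^2/n$ and $\pi^2\|j\|^2/n$.

The $O(nb/t)$ points with $\|j\|^2\leq nb/t$ have $\beta_j\leq2b+1$. The others have $\beta_j\leq2e^{-6t\|j\|^2/n}$, and these terms sum to $O(n/t)$. Thus $R(\delta)=O(nb^2/t)$, and $D_*(\delta)\leq D(\delta)=O(b\sqrt{n/t})$.

At least $nb/(Ct)$ points have $\|j\|^2\leq nb/(30t)$. Their singular values are at least $\sqrt\delta\geq4\delta$, and they have $\beta_j\geq b$. So $D_*(\delta)^2\geq\frac{nb}{Ct}\min\{D_*(\delta),b\}$. As $n/t\geq1$, this gives $D_*(\delta)\geq b\sqrt{n/t}/C$.
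\end{proof}

\noindent\textbf{Corollary~\ref{ppr}} \textit{For pagerank with two communities, $D(\delta)\leq2+2X/\gamma$, and exchangeable features require $K\geq c_0X-\log n$.}

\begin{proof}
All but two singular values are at most $(1-a)/\gamma$. So $\sum_i\min\{D,\beta_i\}\leq2D+2X^2/\gamma^2$, which is at most $D^2$ for $D=2+2X/\gamma$.

For the lower bound, note that $X\leq\sqrt n$, and assume $X\geq8$ by decreasing $c_0$. Let $y\in\{-1,1\}^n$ indicate the two halves. The assumption on the cut gives $y^T(\I-\hat A)y\leq(1-a)n$. Since $P^{-1}=\I+\frac a{1-a}(\I-\hat A)$, we get $y^TP^{-1}y\leq2n$, and then $y^TPy\geq n/2$ by the Cauchy--Schwarz inequality. The matrix $P$ is symmetric and doubly stochastic, so $u=Py$ has entries in $[-1,1]$ that sum to zero. Also $\sigma_n\geq(1-a)/2$. Any output $c$ with $\|P(c-y)\|\leq\delta\sqrt n$ therefore satisfies
\[
\langle c,u\rangle\geq n/2-\delta n\geq n/4,\qquad\|c\|\leq\sqrt n+\frac{2\delta\sqrt n}{1-a}\leq\frac{3n}X.
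\]

By exchangeability, we may first draw the features and then permute their rows uniformly, which permutes all outputs in the same way. Condition on the first draw. By Lemma~\ref{cover}, the outputs of norm at most $3n/X$ contain a $1$-net of size at most $2^{CK(K+\log n)}$. Success forces some net point $c$ to satisfy $\langle c,u'\rangle\geq n/4-\sqrt n\geq n/8$, where $u'$ is a uniformly permuted copy of $u$.

The entries of $u'$ are negatively associated \citep{joagdev1983}. In particular, $\E\prod_vf_v(u'_v)\leq\prod_v\E f_v(u'_v)$ for non-negative functions $f_v$ that are all non-decreasing or all non-increasing. Hoeffding's argument thus applies separately to the positive and the negative entries of $c$, and gives
\[
\Pr\big(\langle c,u'\rangle\geq n/8\big)\leq2\exp\Big(-\frac{(n/16)^2}{2\|c\|^2}\Big)\leq2e^{-X^2/4608}.
\]
Adequacy now implies $\frac12\leq2^{CK(K+\log n)}\cdot2e^{-X^2/4608}$, so $X=O(K+\log n)$.
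\end{proof}

\end{document}
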